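\documentclass[]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\begin{center}
{\large\bf The number of Krylov iterations needed for Sinc kernel regression on an interval}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}--- We consider nonparametric regression on $[-1,1]$ with uniform random design, Gaussian noise, and the Sinc kernel of deterministic bandwidth $c=n^{\gamma+o(1)}\ge1$, where $0\le\gamma<1$. The empirical projection estimator of Bousselmi, Dupuy and Karoui is the first step of a Krylov scheme, that is, of a scheme that applies a polynomial of the Gram matrix to the data. We determine the exponent of the smallest $L^2$-error that such schemes can reach in $\mu\log^2n$ steps, in the worst case over the Sobolev space $H^s$, $s>1/2$. With $o(\log^2n)$ steps, this error is at least $n^{-1/4-o(1)}$, whatever the smoothness. The minimax rate needs $(\mu_s+o(1))\log^2n$ steps, where $\mu_s$ is an explicit constant whose formula changes at $s=1$. The lower bounds hold even if the polynomial is chosen with knowledge of the regression function. In exact arithmetic, they are attained by conjugate gradients applied to a rescaled Tikhonov scheme.

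\section{Introduction}

Let $I=[-1,1]$. We study the regression model
\begin{equation*}
Y_i=f(X_i)+\eta_i,\quad 1\le i\le n,
\end{equation*}
where the $X_i$ are uniform on $I$, the $\eta_i$ are $N(0,\sigma^2)$ with $\sigma>0$ fixed, and all these variables are independent. The function $f$ belongs to $H^s(I)$ for some $s>1/2$. Over a ball of this space, the minimax rate for the squared $L^2(I)$-error is $n^{-2s/(2s+1)}$, see \cite{Stone}.

Bousselmi, Dupuy and Karoui \cite{BDK} compare two estimators built on the Sinc kernel $K_c(x,y)=\frac{\sin c(x-y)}{\pi(x-y)}$. Both have the form
\begin{equation}\label{fq}
\widehat f_q(x)=\frac2n\sum_{i=1}^n\big(q(A)Y\big)_i\,K_c(X_i,x),\qquad A=\frac2n\big[K_c(X_i,X_j)\big]_{1\le i,j\le n}.
\end{equation}
The choice $q=1$ gives their empirical projection estimator $\widehat f_{c,n}$, and $q(t)=1/(t+\lambda)$ gives the Tikhonov estimator. The attraction of the first is that it inverts no matrix. We ask how far it can be improved while keeping this feature.

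We call $\widehat f_q$ an \emph{$m$-step Krylov scheme} if $q$ is a polynomial of degree less than $m$. Examples are repeated empirical projection of the residuals, its accelerated versions, kernel partial least squares, and conjugate gradients on the Tikhonov system with any $\lambda$. The squared error of each of them is at least
\begin{equation*}
E_n(f)=\min_{\deg q<m}\|f-\widehat f_q\|^2_{L^2(I)},
\end{equation*}
in which $q$ may depend both on the data and on $f$. Throughout the paper, $c\ge1$ and $m\ge1$ are deterministic sequences such that
\begin{equation}\label{regime}
\frac{\log c}{\log n}\to\gamma\in[0,1),\qquad \frac m{\log^2n}\to\mu\in[0,\infty).
\end{equation}

Our main result is as follows. For $\gamma>0$, put
\begin{equation}\label{defR}
R=\min\{2s\gamma,\ 1-\gamma,\ \gamma+u\},\qquad
u=\begin{cases}\dfrac{\pi^2\mu}{2\gamma},&\pi^2\mu\le\gamma(1-\gamma),\\[3mm]
\pi\sqrt{\dfrac{\mu(1-\gamma)}\gamma}-\dfrac{1-\gamma}2,&\pi^2\mu\ge\gamma(1-\gamma),\end{cases}
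\end{equation}
and put $R=0$ for $\gamma=0$. Theorems \ref{upper} and \ref{lower} show that, in probability,
$$E_n(f)\le n^{-R+o(1)}\quad\mbox{for every }f\in H^s(I),$$
with equality for one explicit function of $H^s(I)$. If $R<2s\gamma$, equality holds for every $f\in H^s(I)$ with $(f(-1),f(1))\ne(0,0)$. The first two terms in $R$ come from the usual bias and variance. The third is the cost of the endpoints of $I$.

It follows that $o(\log^2n)$ steps give no better worst-case exponent than a single step, and this exponent is at most $1/2$. The minimax exponent is out of reach when $\mu<\mu_s$, and the minimax rate is attained when $\mu>\mu_s$, where
\begin{equation}\label{mus}
\mu_s=\frac1{\pi^2(2s+1)^2}\times\begin{cases}2(2s-1),&1/2<s\le1,\\[1mm] (3s-1)^2/(2s),&s\ge1.\end{cases}
\end{equation}
The second branch is due to the random design, which spreads the eigenvalues of $A$ near $1$ over a window of width about $\sqrt{c/n}$. We also obtain a lower bound for condition numbers, which complements the upper bound $O(1/\lambda)$ of \cite{BDK}. At the bandwidth $n^{1/(2s+1)}$, the minimax rate forces $\kappa_2(q(A))\ge n^{(2s-1)/(2s+1)-o(1)}$ for any function $q$, when $f$ is nonzero at an endpoint.

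Let us place these results among earlier ones. For one step, the loss caused by a jump is the Gibbs effect, which is familiar from Sinc density estimation \cite{Davis}. Blanchard and Kr\"amer \cite{BlK} prove rates for kernel conjugate gradients under source conditions. Tight bounds on the number of iterations are known for power-law spectra \cite{VY} and in the worst case over matrices \cite{DEM}. They do not cover the present spectrum, for which the usual condition number bound gives a power of $n$. Our upper bound uses polynomials that vanish at outlying eigenvalues, as in Axelsson and Lindskog \cite{AL}. The effect of a discrete spectrum on Krylov polynomials is also the subject of Beckermann and Kuijlaars \cite{BK}. The outliers here form the plunge region of the Sinc operator, whose size is known from \cite{Slepian,LW,KRD,Az} and is exploited in fast direct solvers for Fourier extension \cite{MH}. To our knowledge, the lower bound, the exponent \eqref{defR} and the constant \eqref{mus} are new. We make no claim about preconditioned methods such as \cite{RCR}, about data-driven bandwidths, or about $c\ge n^{1-o(1)}$.

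Section 2 collects what we need about the Sinc operator, and Section 3 describes the spectrum of $A$. The upper and lower bounds are proved in Sections 4 and 5. Section 6 works out two examples.

\section{Mathematical preliminaries}

We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the norm and inner product of $L^2(I)$, and add the subscript $\R$ for those of $L^2(\R)$. We set
$$\ell=\log n,\qquad d=\frac{1-\gamma}2,\qquad\delta=\sqrt{c/n}=n^{-d+o(1)},\qquad\nu=\frac\gamma{\pi^2},\qquad\omega(t)=\log\frac t{1-t}.$$
For $\gamma>0$, the number $u$ in \eqref{defR} can be written as
\begin{equation}\label{defu}
u=\max_{0\le w\le d}\big(\sqrt{2\mu w/\nu}-w\big).
\end{equation}
Constants $C$ do not depend on $n$ and may change from line to line. The symbol $\ell^{O(1)}$ denotes a quantity between $\ell^{-C}$ and $\ell^C$, and $O(n^{-\infty})$ a quantity that decays faster than every power of $n$. We write w.h.p.\ for ``with probability tending to one''. The function $f$ is extended to an element of $H^s(\R)$. Its Fourier transform $\mathcal Ff$ is then integrable.

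\subsection{The Sinc operator}

Let $\mathcal B_c\subset L^2(\R)$ be the space of real functions with Fourier transform supported in $[-c,c]$, and let $P_c$ be the orthogonal projection onto it. The reproducing kernel of $\mathcal B_c$ is $K_c$. The operator $TF=P_c(\mathbf 1_IF)$ on $\mathcal B_c$ has eigenvalues $1>\lambda_0>\lambda_1>\cdots$. Its eigenfunctions are the prolate spheroidal wave functions $\psi_k$, which we normalize by $\|\psi_k\|=1$.

The following facts are classical, see \cite{ORX}. The function $\psi_k$ has the parity of $k$, has exactly $k$ zeros in $(-1,1)$, and solves
\begin{equation}\label{ode}
\big((1-x^2)\psi'\big)'+(\chi-c^2x^2)\psi=0
\end{equation}
on $\R$, with $\chi=\chi_k>k(k+1)$. If $\chi_k>c^2$, then $\psi_k(1)^2\ge1/2$. For $F\in\mathcal B_c$ and $\xi\in\R$,
\begin{equation}\label{double}
\ip{\psi_k}F=\lambda_k\ip{\psi_k}F_\R,\qquad\int_Ie^{i\xi x}\psi_k(x)\,dx=i^k\sqrt{2\pi\lambda_k/c}\ \psi_k(\xi/c).
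\end{equation}
We also use the bounds
\begin{equation}\label{decay}
\lambda_k\le4^{-k}\quad(k\ge ec),\qquad\lambda_k\ge e^{-Ck^2}\quad(k\ge1).
\end{equation}
The first follows from the estimate $\lambda_k\le(ec/(2k+2))^{2k+1}$ for $k\ge\max(ec/2,2)$, proved in \cite{BJK}. The second holds because $\lambda_k$ increases with $c$, and $\log\lambda_k\sim-2k\log k$ for $c=1$ by \cite{Widom}.

By parity and \eqref{double},
$$2\psi_k(1)\psi_{k+1}(1)=\int_I(\psi_k\psi_{k+1})'=(\lambda_k-\lambda_{k+1})\ip{\psi_k}{\psi_{k+1}'}_\R.$$
Since $\|F'\|_\R\le c\|F\|_\R$ on $\mathcal B_c$, this standard identity gives
\begin{equation}\label{gap}
\lambda_k-\lambda_{k+1}\ge\frac2c\sqrt{\lambda_k\lambda_{k+1}}\,|\psi_k(1)\psi_{k+1}(1)|.
\end{equation}

\subsection{The plunge region}

Part (a) of the next lemma is not new. It goes back to Slepian \cite{Slepian}, and a sharper counting formula is given in \cite{Az}. We derive it from \eqref{ode}, in the spirit of \cite{Slepian}, because the same computation yields (b) and (c).

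\begin{lemma}\label{plunge}
Let $\gamma>0$ and fix $B>0$. Uniformly for $|k-2c/\pi|\le B\ell^2$, and for large $n$:
\begin{itemize}
\item[(a)] $\omega(\lambda_k)=-\pi^2(k-2c/\pi)/\log c+O(\ell^{1/4})$;
\item[(b)] $\omega(\lambda_k)-\omega(\lambda_{k+1})\ge\ell^{-C}$;
\item[(c)] if $f(1)+(-1)^kf(-1)\ne0$, then $|\ip f{\psi_k}|\ge\ell^{-C}\sqrt{\lambda_k/c}-Cc^{-s}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\chi=c^2+2bc$, and assume for now that $|b|\le B'\ell$ with $B'$ fixed. Let $\psi$ be the solution of \eqref{ode} that is analytic at $1$ and has $\psi(1)=1$.

\emph{Step 1: near the endpoint.} The functions $g(z)=\psi(1\pm z/c)$ satisfy
$$(Pg')'+(P-\beta)g=0,\qquad P=z\Big(1\pm\frac z{2c}\Big),\quad\beta=\pm b.$$
Put $z_0=\ell^{-2}$, $z_1=\ell^{5/4}$, $N=|g|+|Pg'|$ and $\kappa=\sqrt{P|P-\beta|}$. From $Pg'=\int_0^z(\beta-P)g$ we get $g=1+o(1)$ and $N=1+o(1)$ on $[0,z_0]$. We split $[z_0,z_1]$ into three consecutive intervals, some of which may be empty. On the first and the third, $\kappa=\ell^{O(1)}$ and $\log\kappa$ has total variation $O(\log\ell)$.

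The first interval is defined by $P\le\beta-z_0$. There $g>0$ and $g'\ge0$, and $Z=\kappa g+Pg'$ satisfies $Z'=\kappa Z/P+\kappa'g$. Hence $|(\log Z)'-\kappa/P|\le|\kappa'|/\kappa$. Since $\int_0^\beta\sqrt{(\beta-P)/P}\,dP=\pi\beta/2$ for $\beta>0$, the increase of $\log N$ over this interval is $\pi\beta_+/2+O(\log\ell)$, where $\beta_+=\max(\beta,0)$.

The second interval is defined by $|P-\beta|\le z_0$. It has length $O(z_0)$, and the linear system for $(g,Pg')$ has coefficients $O(1/z_0)$. So $N$ changes by a bounded factor, and $g$ has $O(1)$ zeros.

On the third interval, where $P\ge\beta+z_0$, write $g=\varrho\sin\vartheta$ and $Pg'=\kappa\varrho\cos\vartheta$. Then
\begin{equation}\label{prufer}
|(\log\varrho)'|\le|\kappa'|/\kappa,\qquad|\vartheta'-\kappa/P|\le|\kappa'|/\kappa.
\end{equation}
So $N$ changes by a factor $\ell^{O(1)}$, and $g$ has $O(z_1+\sqrt{\ell z_1})=O(z_1)$ zeros.

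Altogether, $N(z_1)$ and $\max_{[0,z_1]}N$ are both of the form $\ell^{O(1)}e^{\pi\beta_+/2}$.

\emph{Step 2: away from the endpoint.} On $[0,1-z_1/c]$ and on $[1+z_1/c,\infty)$, the function $U=|1-x^2|^{1/2}\psi$ solves
$$U''+VU=0,\qquad V=c^2+\frac{2bc}{1-x^2}+\frac1{(1-x^2)^2}.$$
On each of these intervals, $V=c^2(1+o(1))$ and $\log V$ has total variation $o(1)$. Write $U=\varrho\sin\vartheta$ and $U'=\sqrt V\varrho\cos\vartheta$. As in \eqref{prufer}, $\varrho$ is constant up to a factor $1+o(1)$, and $\vartheta$ is a primitive of $\sqrt V$ up to $o(1)$. By Step 1, $\varrho^2=\ell^{O(1)}c^{-1}e^{\pi\beta_+}$. We integrate $\psi^2=U^2/|1-x^2|$, using $[0,1/2]$ and $[2,3]$ for the lower bounds and Step 1 near $x=1$. This gives
\begin{equation}\label{masses}
\int_0^1\psi^2=\ell^{O(1)}c^{-1}e^{\pi(-b)_+},\qquad\int_1^\infty\psi^2=\ell^{O(1)}c^{-1}e^{\pi b_+}.
\end{equation}
Moreover, $\sqrt V=c+b/(1-x^2)+O\big(\ell^2c^{-1}(1-x^2)^{-2}\big)$. So the number of zeros of $\psi$ in $[0,1)$ is
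\begin{equation}\label{zeros}
\frac1\pi\int_0^{1-z_1/c}\sqrt V+O(z_1)=\frac c\pi+\frac b{2\pi}\log c+O(\ell^{5/4}).
\end{equation}

\emph{Step 3: conclusion.} Write $\chi_k=c^2+2b_kc$. The function $\psi_k$ has $k/2+O(1)$ zeros in $[0,1)$. Sturm's comparison theorem and \eqref{zeros} at $b=\pm B'\ell$ show that $|b_k|\le B'\ell$ if $B'$ is large enough. By \eqref{double}, $e^{\omega(\lambda_k)}$ is the ratio of the two integrals in \eqref{masses}. Hence $\omega(\lambda_k)=-\pi b_k+O(\log\ell)$, and \eqref{zeros} gives (a).

From \eqref{masses} we also get $\psi_k(1)^2=\ell^{O(1)}c(1-\lambda_k)$. Part (b) now follows from \eqref{gap} and the identity
$$t-t'=2\sqrt{t(1-t)t'(1-t')}\,\sinh\frac{\omega(t)-\omega(t')}2.$$

For (c), Step 2 provides a number $\varrho_k$ with $|\varrho_k|=\ell^{O(1)}$ and $|\psi_k|\le2|\varrho_k|$ on $[-\frac12,\frac12]$. For each fixed $\xi$, uniformly in $k$, the ratio $\psi_k(\xi/c)/\varrho_k$ tends to $\cos\xi$ for even $k$ and to $\sin\xi$ for odd $k$. Apply Fourier inversion to $P_{c/2}f$, then \eqref{double}, then dominated convergence. We obtain
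$$|\ip{P_{c/2}f}{\psi_k}|=|\varrho_k|\sqrt{2\pi\lambda_k/c}\,\Big(\tfrac12|f(1)+(-1)^kf(-1)|+o(1)\Big).$$
Finally, $\|f-P_{c/2}f\|=O(c^{-s})$.
\end{proof}

\begin{lemma}\label{approx}
If $\gamma>0$, there is $F_0\in\mathcal B_c$ such that $\|f-F_0\|=O(c^{-s})$ and $\int_{\R\setminus I}F_0^2=O(\ell^3/c)$.
\end{lemma}

\begin{proof}
Take $\varphi\in\mathcal B_{1/2}$ with $\int\varphi=1$ and $|\varphi(x)|\le Ce^{-\sqrt{|x|}}$, for instance the Fourier transform of a Gevrey bump function. Let $G$ be the convolution of $c\varphi(c\,\cdot)$ with the indicator of $\{|x|\le1+\ell^3/c\}$. Then $G=1+O(n^{-\infty})$ on $I$, and $\int_{\R\setminus I}G^2=O(\ell^3/c)$. Since $P_{c/2}f$ is bounded uniformly in $c$, we may take $F_0=G\,P_{c/2}f$.
\end{proof}

\section{The spectrum of the random Gram matrix}

We give $\R^n$ the inner product $\ip v{v'}_n=\frac2n\sum v_iv_i'$. Inside $\ip\cdot\cdot_n$ and $\|\cdot\|_n$, a function stands for the vector of its values at the $X_i$. Let $S:\mathcal B_c\to\R^n$ be the sampling map and $T_n=S^*S$. Then
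$$A=SS^*,\qquad\widehat f_q=S^*q(A)Y,\qquad\ip{T_nF}F_\R=\|F\|_n^2,\qquad\ip{TF}F_\R=\|F\|^2.$$
Let $t_0\ge\dots\ge t_{n-1}>0$ be the eigenvalues of $A$, which are the nonzero eigenvalues of $T_n$. Let $v_k$ be orthonormal eigenvectors of $A$, and put $f_k=\ip f{v_k}_n$ and $y_k=\ip Y{v_k}_n$. Given the design, the $y_k$ are independent with laws $N(f_k,2\sigma^2/n)$. Hence w.h.p.
\begin{equation}\label{ybounds}
\min_k|y_k|\ge n^{-2},\qquad\max_k|y_k-f_k|\le\ell/\sqrt n,\qquad\|Y\|_n\le C.
\end{equation}
For a deterministic $F\in\mathcal B_c$, a variance computation gives $\mathbb E\|(T_n-T)F\|_\R^2\le\delta^2\|F\|^2$. Therefore
\begin{equation}\label{TnF}
\|(1-T_n)F\|_\R\le\|F\|_{L^2(\R\setminus I)}+O_P(\delta\|F\|).
\end{equation}

We fix the following parameters. Let $D_0=\ell$ if $\gamma>0$, and $D_0=(c+\ell^2)^3$ if $\gamma=0$. Let
$$D=\ell^3D_0=n^{o(1)},\qquad\tau=e^{-D},\qquad\theta=\delta D\ell=n^{-d+o(1)}.$$

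\begin{lemma}\label{compare}
W.h.p., $-\theta(T+\tau)\le T_n-T\le\theta(T+\tau)$. In particular, $|t_k-\lambda_k|\le\theta(\lambda_k+\tau)$ for $k<n$, and for every $F\in\mathcal B_c$,
\begin{equation}\label{norms}
\|F\|_n^2\le2\|F\|^2+\tau\|F\|_\R^2,\qquad\|F\|^2\le2\|F\|_n^2+\tau\|F\|_\R^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $x\in I$, let $J\subset I$ be an interval of length $1/c$ that contains $x$, and let $N=\lceil D\rceil$. Let $Q$ be the Taylor polynomial of $F$ at $x$, of degree $N-1$. Since $\|F^{(N)}\|_\infty\le c^{N+1/2}\|F\|_\R$, we have $\|F-Q\|_{L^2(J)}\le\|F\|_\R/N!\le\sqrt\tau\|F\|_\R$. Expanding $Q$ in Legendre polynomials gives $|Q(x)|\le N\sqrt c\,\|Q\|_{L^2(J)}$. Thus
$$F(x)^2\le2N^2c\,\ip{(T+\tau)F}F_\R.$$
So the vectors $Z_i=\sqrt2(T+\tau)^{-1/2}K_c(X_i,\cdot)$ satisfy $\|Z_i\|^2_\R\le L:=4N^2c$, and $\mathbb E\,Z_i\otimes Z_i=T(T+\tau)^{-1}\le1$. For i.i.d.\ vectors with these two bounds, Oliveira's inequality \cite[Lemma 1]{Oliveira} gives
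$$\mathbb P\Big(\Big\|\frac1n\sum_iZ_i\otimes Z_i-\mathbb E\,Z_1\otimes Z_1\Big\|>\theta\Big)\le4n^2e^{-n\theta^2/(CL)},\qquad0<\theta\le1.$$
The bound is independent of the dimension, so it passes to Hilbert space by finite-rank projections. It tends to zero for our $\theta$. The eigenvalue estimate follows from the min-max principle.
\end{proof}

Let $\gamma>0$, and write $\omega_k=\omega(t_k)$ when $t_k<1$. Fix $a,\epsilon>0$. If either $\omega_k$ or $\omega(\lambda_k)$ lies in $[-a\ell,(d-\epsilon)\ell]$, Lemma \ref{compare} shows that they differ by $O(n^{-\epsilon/2})$. So w.h.p., \emph{parts (a) and (b) of Lemma \ref{plunge} also hold for the $\omega_k$ in this range}. In particular, each unit interval in this range contains $O(\ell^{5/4})$ of the $\omega_k$, and uniformly for $-a\le w\le d-\epsilon$,
\begin{equation}\label{counts}
\begin{split}
\#\{k:-a\ell\le\omega_k\le w\ell\}&=\big(\nu(a+w)+o(1)\big)\ell^2,\\
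\sum_{-a\ell\le\omega_k\le w\ell}(w\ell-\omega_k)&=\Big(\frac\nu2(a+w)^2+o(1)\Big)\ell^3.
\end{split}
\end{equation}

Within distance $\delta$ of $1$, the spectra of $A$ and $T$ are quite different. To see this, we write $T_n$ as the compression of a diagonal matrix with almost independent entries. Sen and Vir\'ag \cite{SV} use a similar representation for random Toeplitz matrices.

\begin{lemma}\label{cluster}
Let $0<\epsilon<\gamma$ and $J=[1-\delta\log\ell,\,1+\delta\log\ell]$. W.h.p., every subinterval of $J$ of length $\delta\ell^{-5}$ contains at least $cn^{-\epsilon}$ eigenvalues of $A$.
\end{lemma}

\begin{proof}
Let $\zeta$ be Meyer's scaling function \cite{Meyer}. It is a real Schwartz function with orthonormal integer translates. Its Fourier transform equals $1$ on $[-2\pi/3,2\pi/3]$ and vanishes outside $[-4\pi/3,4\pi/3]$. For $F\in\mathcal B_c$, put $F^\flat(j)=c^{-1/2}F(j/c)$. The map $F\mapsto F^\flat$ is an isometry into $l^2(\mathbb Z)$. For $F,G\in\mathcal B_c$, the product $FG$ has its spectrum in $[-2c,2c]$, so Poisson summation gives $(FG)(x)=\sum_j(FG)(j/c)\zeta(cx-j)$. Hence
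$$\ip{T_nF}G_\R=\sum_jw_jF^\flat(j)G^\flat(j),\qquad w_j=\frac{2c}n\sum_{i=1}^n\zeta(cX_i-j),$$
and for every real $t$,
\begin{equation}\label{quasi}
\|(T_n-t)F\|_\R\le\|(w-t)F^\flat\|_{l^2}.
\end{equation}

For $|j|,|j'|\le3c/4$, we have $\mathbb Ew_j=1+O(n^{-\infty})$ and ${\rm Cov}(w_j,w_{j'})=2\delta^2(\mathbf 1_{j=j'}+O(1/c))$. By Bernstein's inequality, w.h.p.\ $|w_j-1|\le\delta\ell$ for all such $j$. For every $j$, we have $|w_j|\le Cc$.

Fix $t\in J$, and let $H=\lceil\sqrt\ell\,\rceil$ and $h=\delta\ell^{-6}$. Let $b$ run over the multiples of $\lceil n^{\epsilon/2}\rceil$ in $[-c/2,c/2]$, and put $\Delta_b=\max_{|j-b|\le H}|w_j-t|$. For a Gaussian vector with the same mean and covariance as $(w_j)_{|j-b|\le H}$, the event $\Delta_b\le h$ has probability at least $\exp(-CH\log^2\ell)=n^{-o(1)}$.

Bentkus' theorem \cite{Bentkus} concerns sums of $n$ i.i.d.\ centred vectors $Z\in\R^N$ with identity covariance. It bounds the error of the normal approximation on convex sets by $CN^{1/4}\mathbb E|Z|^3/\sqrt n$. After standardization we have $N=2H+1$ and $|Z|\le C\sqrt c$, so this error is $O(H^{5/4}\delta)$. Thus $\mathbb P(\Delta_b\le h)\ge n^{-o(1)}$.

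The variable $\Xi=\sum_b\min\{1,(2-\Delta_b/h)_+\}$ therefore has mean at least $cn^{-\epsilon/2-o(1)}$. Changing one $X_i$ changes $(w_j)$ by $O(\delta^2)$ in $l^1$, so it changes $\Xi$ by $O(\delta^2/h)$. The Efron--Stein inequality gives ${\rm Var}\,\Xi\le Cc\ell^{12}$. Hence, with probability at least $1-n^{\epsilon-\gamma+o(1)}$, at least $cn^{-\epsilon}$ values of $b$ satisfy $\Delta_b\le2h$.

Fix a Schwartz function $\varphi\in\mathcal B_1$ of norm one, and put $F_b(x)=\sqrt c\,\varphi(cx-b)$ for these $b$. Then $F_b^\flat(j)=\varphi(j-b)$. The bounds on $w_j$ and the decay of $\varphi$ give $\|(w-t)F_b^\flat\|_{l^2}\le3h$. The Gram matrices of the families $(F_b^\flat)$ and $((w-t)F_b^\flat)$ are diagonal up to $O(n^{-\infty})$. By \eqref{quasi}, $\|(T_n-t)F\|_\R\le4h\|F\|_\R$ on the span of the $F_b$. So $T_n$ has at least $cn^{-\epsilon}$ eigenvalues in $[t-4h,t+4h]$. A union bound over a grid of step $h$ in $J$ finishes the proof.
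\end{proof}

The next lemma shows that a nonzero boundary value is visible in the coordinates of the data along the plunge region.

\begin{lemma}\label{signal}
Let $a>0$ satisfy $\gamma+a<\min(2s\gamma,1-\gamma)$. W.h.p., $|y_k|\ge n^{-(\gamma+a)/2-o(1)}$ for all $k$ such that $-a\ell\le\omega_k\le0$ and $f(1)+(-1)^kf(-1)\ne0$.
\end{lemma}

\begin{proof}
By Lemma \ref{compare}, $T+\tau\le2(T_n+\tau)$. Hence $\|(T+\tau)^{1/2}S^*v\|_\R^2\le2\|(A+\tau)v\|_n^2$ for $v\in\R^n$. Also $\|(T+\tau)^{1/2}\psi_k\|_\R^2=1+\tau/\lambda_k\le2$. Using Lemma \ref{compare} again,
$$|\ip{(A-\lambda_k)S\psi_k}v_n|=|\ip{(T_n-T)\psi_k}{S^*v}_\R|\le2\theta\|(A+\tau)v\|_n.$$
This means that
$$\sum_j\Big(\frac{t_j-\lambda_k}{t_j+\tau}\Big)^2\ip{\psi_k}{v_j}_n^2\le4\theta^2.$$
By the gap estimate (b) and $t_k\le1/2$, we have $|t_j-\lambda_k|\ge\ell^{-C}(t_j+\tau)$ for $j\ne k$. Since $\|\psi_k\|_n^2=1+O(\theta)$, it follows that $\|S\psi_k\mp v_k\|_n\le\theta\ell^C$ for one choice of sign.

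The variable $\ip f{\psi_k}_n$ has mean $\ip f{\psi_k}$ and variance at most $2\|f\|_\infty^2/n$. So w.h.p.\ it is within $\delta$ of its mean for all $|k-2c/\pi|\le B\ell^2$. With \eqref{ybounds}, we get $|y_k|\ge|\ip f{\psi_k}|-n^{-d+o(1)}$. We conclude by Lemma \ref{plunge}(c) and the assumption on $a$.
\end{proof}

\section{Regression by conjugate gradients}

Let $\alpha_m$ be the $m$-th conjugate gradient iterate for $(A+\lambda)\alpha=Y$, started at zero and computed in exact arithmetic. We define
$$\widehat f^{\,\lambda}_m=(1+\lambda)S^*\alpha_m.$$
This is an $m$-step Krylov scheme. The factor $1+\lambda$ removes the shrinkage at the eigenvalue $1$.

\begin{theorem}\label{upper}
Assume \eqref{regime}, and let $f\in H^s(I)$ with $s>1/2$. For every $\epsilon>0$, w.h.p.\ $E_n(f)\le n^{-R+\epsilon}$. More precisely, if $\gamma>0$ and $\lambda=n^{-a+o(1)}$ with $0<a<u$, then
\begin{equation}\label{cgbound}
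\|f-\widehat f^{\,\lambda}_m\|^2=O_P\Big(c^{-2s}+\frac cn+\frac{\lambda\log^3n}c\Big).
\end{equation}
\end{theorem}

\begin{proof}
We first prove \eqref{cgbound} for $\widetilde f=(1+\lambda)S^*(A+\lambda)^{-1}Y$. Take $F_0$ from Lemma \ref{approx} and write $Y=SF_0+e+\eta$, where $\mathbb E\|e\|_n^2=\|f-F_0\|^2=O(c^{-2s})$. Then
$$\widetilde f-F_0=-\lambda(T_n+\lambda)^{-1}(1-T_n)F_0+(1+\lambda)S^*(A+\lambda)^{-1}(e+\eta).$$
Since $\lambda\sqrt t/(t+\lambda)\le\sqrt\lambda$, we get
$$\|\widetilde f-F_0\|_n\le\sqrt\lambda\,\|(1-T_n)F_0\|_\R+2\|e\|_n+2\|A(A+\lambda)^{-1}\eta\|_n.$$
By \eqref{TnF}, the square of the first term is $O_P(\lambda\ell^3/c+c/n)$. Given the design, the last norm has second moment $\frac{2\sigma^2}n\sum_kt_k^2/(t_k+\lambda)^2$. This is $O(c/n)$ w.h.p., by \eqref{decay} and $t_k\le2\lambda_k+\tau$. Since $\|\widetilde f-F_0\|_\R=O_P(\lambda^{-1/2})$, the second inequality in \eqref{norms} gives \eqref{cgbound} for $\widetilde f$.

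Conjugate gradients minimize the error in the norm defined by $A+\lambda$. So for every polynomial $r$ of degree at most $m$ with $r(-\lambda)=1$,
\begin{equation}\label{cgopt}
\|\widehat f^{\,\lambda}_m-\widetilde f\|_\R\le2\lambda^{-1/2}\|Y\|_n\max_k|r(t_k)|.
\end{equation}
Fix $a'\in(a,u)$. By \eqref{defu}, there is $w\in(0,d)$ with $\frac\nu2(a'+w)^2<\mu w$. We may assume that $w\le a'$, since $(a'+w)^2/w$ is smallest at $w=a'$. Then $\nu(a'+w)<\mu$. Let $\mathcal J=\{k:-a'\ell\le\omega_k\le w\ell\}$. By \eqref{counts}, the integer $h=m-\lceil\ell\rceil-\#\mathcal J$ is positive w.h.p. We choose
$$r(t)=\Big(\frac{-t}\lambda\Big)^{\lceil\ell\rceil}\Big(\frac{1-t}{1+\lambda}\Big)^h\prod_{k\in\mathcal J}\frac{t_k-t}{t_k+\lambda}.$$

This polynomial vanishes at the $t_k$ with $k\in\mathcal J$. Any smaller eigenvalue $t$ satisfies $t\le n^{-a'}$, so $|r(t)|\le(t/\lambda)^{\ell}=O(n^{-\infty})$. Any larger eigenvalue $t$ satisfies $|1-t|\le n^{-w}$, because $t_0\le1+2\theta$. For such $t$ and $k\in\mathcal J$, we have $|t_k-t|/t_k\le3(1-t_k)/t_k=3e^{-\omega_k}$. By \eqref{counts},
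$$\log|r(t)|\le-mw\ell+\sum_{k\in\mathcal J}(w\ell-\omega_k)+O(\ell^2)=\Big(\frac\nu2(a'+w)^2-\mu w+o(1)\Big)\ell^3.$$
So the right side of \eqref{cgopt} is $O(n^{-\infty})$ w.h.p., and \eqref{cgbound} follows.

If $\gamma,\mu>0$, the bound on $E_n(f)$ is obtained by taking $a$ close to $u$. If $\gamma=0$, take $q=0$. If $\gamma>0$ and $\mu=0$, take $q=1$. This estimator has mean $P_c(f\mathbf 1_I)$ and integrated variance $O(c/n)$, and its squared bias is at most $\|f\mathbf 1_I-F_0\|_\R^2=O(\ell^3/c)$.
\end{proof}

\section{A lower bound for all Krylov schemes}

We first turn a bound on the error into bounds on the polynomial $p(t)=tq(t)$. Some care is needed, since nothing is assumed about the size of its coefficients.

\begin{lemma}\label{apriori}
W.h.p., every $q$ of degree less than $m$ satisfies $\|\widehat f_q\|_\R\le2e^{D/4}\|\widehat f_q\|$. Moreover, if $0<\rho<2s\gamma$, then w.h.p.\ every such $q$ with $\|f-\widehat f_q\|^2\le n^{-\rho}$ satisfies
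\begin{equation}\label{fit}
\sum_k\big(p(t_k)y_k-f_k\big)^2\le4n^{-\rho},\qquad\max_k|p(t_k)|\le n^3.
\end{equation}
\end{lemma}

\begin{proof}
W.h.p., $A$ has $m$ eigenvalues in $[e^{-D_0},2]$ whose mutual distances are at least $e^{-D_0}$. For $\gamma>0$, this follows from Lemma \ref{cluster}. For $\gamma=0$, take the first $m$ indices $k\ge c$. Then $\chi_k>c^2$, so \eqref{gap} gives $\lambda_k/\lambda_{k+1}\ge1+1/c$. The claim follows from \eqref{decay} and Lemma \ref{compare}, since $\theta=o(1/c)$ in this case.

The vector $S\widehat f_q$ has coordinates $p(t_k)y_k$. By \eqref{ybounds}, $|q|\le e^{D_0}n^2\|\widehat f_q\|_n$ at these $m$ eigenvalues. Lagrange interpolation gives
\begin{equation}\label{qmax}
\max_k|q(t_k)|\le e^{O(\ell^2D_0)}\|\widehat f_q\|_n.
\end{equation}
Hence $\|\widehat f_q\|_\R\le e^{D/4}\|\widehat f_q\|_n$. Inserting this in the first inequality of \eqref{norms}, we get $\|\widehat f_q\|_n\le2\|\widehat f_q\|$. This proves the first assertion and, with \eqref{ybounds}, the second bound in \eqref{fit}.

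For the remaining bound, \eqref{norms} and Lemma \ref{approx} give $\|\widehat f_q-F_0\|_n^2\le(2+o(1))n^{-\rho}$, while $\|f-F_0\|_n^2=O_P(c^{-2s})=o_P(n^{-\rho})$.
\end{proof}

Our worst-case function is the lacunary series
$$W_s(x)=\sum_{j\ge1}j^{-1}2^{-js}\cos(2^j\pi x).$$
It belongs to $H^s(I)$, and $W_s(1)>0$.

\begin{theorem}\label{lower}
Assume \eqref{regime}, and let $s>1/2$. Suppose that $f=W_s$, or else that $R<2s\gamma$ and $f\in H^s(I)$ satisfies $(f(-1),f(1))\ne(0,0)$. Then for every $\epsilon>0$, w.h.p.\ $E_n(f)\ge n^{-R-\epsilon}$.
\end{theorem}

\begin{proof}
Fix $\rho>R$, as close to $R$ as we need. Suppose that some $q$ of degree less than $m$ satisfies $\|f-\widehat f_q\|^2\le n^{-\rho}$. We derive a contradiction on an event whose probability tends to one.

\medskip\noindent\emph{Case 1: $R=\gamma+u<\min(2s\gamma,1-\gamma)$.} Take $\rho<\min(2s\gamma,1-\gamma)$, and fix $u<a<a'<a''<\rho-\gamma$. The polynomial $r=1-p$ has degree at most $m$, and $r(0)=1$. By \eqref{fit}, $|r(t_k)|\le2n^3$ for all $k$. Choose a parity of $k$ for which $f(1)+(-1)^kf(-1)\ne0$. By \eqref{fit} and \eqref{ybounds}, $|r(t_k)y_k|\le3n^{-\rho/2}$. So Lemma \ref{signal} gives
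\begin{equation}\label{small}
r(t_k)=o(1)\quad\mbox{uniformly for $k$ of this parity with }-a''\ell\le\omega_k\le0.
\end{equation}
By \eqref{defu} and $a>u$, the function $\frac\nu2(a+w)^2-\mu w_+$ has a positive minimum on $[-a/2,d]$. Fix $\epsilon'\in(0,d)$ such that $\frac\nu2(a+d-\epsilon')^2>\mu d$.

We interpolate $r$ at three groups of eigenvalues.
\begin{itemize}
\item Group 1 is given by a maximal arithmetic progression of indices of the chosen parity, of step $2\lceil\ell^{4/3}\rceil$, with $-a''\ell\le\omega_k\le-a'\ell$. Its size is of order $\ell^{2/3}$, and its values $\omega_k$ are at least $\ell^{1/3}$ apart.
\item Group 2 consists of the $m$ smallest eigenvalues with $-a\ell\le\omega_k\le(d-\epsilon')\ell$, or of all of them if there are fewer than $m$.
\item In the latter case, Group 3 brings their number up to $m$. It consists of eigenvalues in $[1-\delta,1-\delta/2]$ that are at least $\delta\ell^{-3}$ apart. They exist by Lemma \ref{cluster}, and they satisfy $\omega_k=(d+o(1))\ell$.
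\end{itemize}
The total number of nodes is $M=(\mu+o(1))\ell^2$, and $M>m$. In the rest of this case, $i$ and $j$ run over the nodes. Lagrange's formula reads
\begin{equation}\label{lagrange}
1=r(0)=\sum_jr(t_j)L_j,\qquad L_j=\prod_{i\ne j}(1-t_j/t_i)^{-1}.
\end{equation}
The identity $1-t_j/t_i=(1-t_j)(1-e^{\omega_j-\omega_i})$ gives
\begin{equation}\label{weights}
-\log|L_j|=(M-1)\log(1-t_j)+\sum_i(\omega_j-\omega_i)_+-\Gamma_j,
\end{equation}
where $\Gamma_j=-\sum_{i\ne j}\log(1-e^{-|\omega_i-\omega_j|})$. All the gaps $|\omega_i-\omega_j|$ are at least $\ell^{-C}$, and a unit interval contains $O(\ell^{5/4})$ values from Groups 1 and 2. So $\Gamma_j$ is $o(1)$ in Group 1, $O(\ell^{5/4}\log\ell)$ in Group 2, and $O(\ell^2\log\ell)$ in Group 3. The first term on the right of \eqref{weights} is $o(1)$ when $\omega_j\le-a\ell/2$, and it is always at least $-M((\omega_j)_++1)$.

In Group 1, the smallest node has $|L_j|=1+o(1)$, and the others have $|L_j|\le2e^{-\ell^{1/3}}$. By \eqref{small}, this group contributes $o(1)$ to \eqref{lagrange}.

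In Group 2, write $\omega_j=w\ell$. If $w\le-a/2$, each node of Group 1 adds at least $(a'-a)\ell$ to the sum in \eqref{weights}. Hence $-\log|L_j|\ge\ell^{5/3}/C$. If $w\ge-a/2$, then \eqref{counts} gives
$$-\log|L_j|\ge\Big(\frac\nu2(a+w)^2-\mu w_+-o(1)\Big)\ell^3\ge\ell^3/C.$$
In Group 3, the same argument gives
$$-\log|L_j|\ge\Big(\frac\nu2(a+d-\epsilon')^2-\mu d-o(1)\Big)\ell^3\ge\ell^3/C.$$
Since $|r(t_j)|\le2n^3$, Groups 2 and 3 also contribute $o(1)$. This contradicts \eqref{lagrange}.

\medskip\noindent\emph{Case 2: $R=1-\gamma<2s\gamma$.} Take $\rho<\min(1,2s\gamma)$. Let $J$ be as in Lemma \ref{cluster}, and let $\Pi$ be the spectral projection of $A$ for $J$. Choose $g\in C_c^\infty(-1,1)$ with $\|f-g\|\le\|f\|/4$, and put $F_1=P_cg$. Then $\|F_1-g\|_\R=O(n^{-\infty})$. By \eqref{TnF}, $\|(A-1)SF_1\|_n=O_P(\delta)$, so $\|(1-\Pi)SF_1\|_n=O_P(1/\log\ell)$. By the law of large numbers, $\|\Pi f\|_n\ge\|f\|/2$ w.h.p. It now follows from \eqref{fit} and $\|Y\|_n\le C$ that $M:=\max_J|p|\ge4b$, for a constant $b>0$.

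Divide $J$ into equal cells of length between $\delta\ell^{-5}$ and $2\delta\ell^{-5}$. Markov's inequality gives $|p'|\le2m^2M/|J|$ on $J$. So $|p|\ge M/2$ on a cell $J'$ where the maximum is attained. Choose $0<\epsilon'<\rho-R$. By Lemma \ref{cluster}, $J'$ contains $N\ge cn^{-\epsilon'}$ eigenvalues. In particular, $M\le2n^3$.

The polynomials of degree at most $m$ that are bounded by $2n^3$ on $J$ have a deterministic $1/n$-net, for the uniform norm on $J$, of size $e^{O(\ell^3)}$. Some $\widetilde p$ in this net satisfies
$$|\widetilde p|\ge b\ \mbox{ on }J',\qquad\sum_{t_k\in J'}\big(\widetilde p(t_k)y_k-f_k\big)^2\le9n^{-\rho}.$$
Condition on the design, and fix a pair $(\widetilde p,J')$ with the first property. The $N$ variables $\widetilde p(t_k)y_k-f_k$ are independent Gaussians of variance at least $2b^2\sigma^2/n$. Multiplying the maximum of their joint density by the volume of the ball, we see that the second property has probability at most $(Cn^{1-\rho}/N)^{N/2}\le e^{-N}$. A union bound over the $e^{O(\ell^3)}$ pairs shows that w.h.p.\ no pair has both properties.

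\medskip\noindent\emph{Case 3: $R=2s\gamma$.} Here $f=W_s$, and $\gamma=0$ is allowed. Take an even $\varphi\in C_c^\infty(-1,1)$ with $\int\varphi=1$ and $|\mathcal F\varphi(\xi)|\le Ce^{-\sqrt{|\xi|}}$. Choose $\epsilon'>0$ with $2s(\gamma+\epsilon')<\rho$, and an integer $j$ with $n^{\gamma+\epsilon'}\le2^j<2n^{\gamma+\epsilon'}$. For $g(x)=\varphi(x)\cos(2^j\pi x)$, we have
$$\ip{W_s}g=\Big(\frac12+o(1)\Big)j^{-1}2^{-js}.$$
On the other hand, Lemma \ref{apriori} and $D=n^{o(1)}$ give
$$|\ip{\widehat f_q}g|\le\|\widehat f_q\|_\R\,\|P_cg\|_\R\le Ce^{D/4}\sqrt c\,e^{-2^{j/2}}=O(n^{-\infty}).$$
Thus $\|W_s-\widehat f_q\|^2\ge n^{-2s(\gamma+\epsilon')-o(1)}>n^{-\rho}$, a contradiction.
\end{proof}

\begin{corollary}\label{threshold}
Assume \eqref{regime}, let $s>1/2$, and let $\mu_s$ be given by \eqref{mus}.
\begin{itemize}
\item[(i)] If $\mu=0$, then for every $\epsilon>0$, w.h.p.\ $E_n(W_s)\ge n^{-1/2-\epsilon}$.
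\item[(ii)] If $\mu<\mu_s$, then for some $\epsilon>0$, w.h.p.\ $E_n(W_s)\ge n^{-2s/(2s+1)+\epsilon}$.
\item[(iii)] If $\mu>\mu_s$, $c=n^{1/(2s+1)}$ and $\lambda=c^{1-2s}/\log^3n$, then $\|f-\widehat f^{\,\lambda}_m\|^2=O_P(n^{-2s/(2s+1)})$ for every $f\in H^s(I)$.
\end{itemize}
\end{corollary}

\begin{proof}
If $\mu=0$, then $R\le\min(\gamma,1-\gamma)\le1/2$. In general, $R<2s/(2s+1)$ unless $\gamma=1/(2s+1)$ and $u\ge a:=(2s-1)\gamma$. For this $\gamma$ we have $d=s\gamma$. By \eqref{defu}, $u-a$ has the same sign as
$$\mu-\nu\min_{0<w\le d}\frac{(a+w)^2}{2w}.$$
The minimum is attained at $w=a$ if $s\le1$, and at $w=d$ if $s\ge1$. In both cases the last display equals $\mu-\mu_s$. It remains to apply Theorems \ref{upper} and \ref{lower}.
\end{proof}

The argument of Case 1 also limits the stability of every scheme of the form \eqref{fq}. As in \cite{BDK}, $\kappa_2$ denotes the $2$-condition number.

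\begin{proposition}\label{stability}
Let $f\in H^s(I)$, $s>1/2$, satisfy $(f(-1),f(1))\ne(0,0)$, and let $\gamma<\rho<\min(2s\gamma,1-\gamma)$. For every $\epsilon>0$, w.h.p.\ every real function $q$, polynomial or not, such that $\|f-\widehat f_q\|^2\le n^{-\rho}$ satisfies $\kappa_2(q(A))\ge n^{\rho-\gamma-\epsilon}$.
\end{proposition}

\begin{proof}
We may assume that $\kappa_2(q(A))\le n$. Since $t_0\ge1/2$ w.h.p., \eqref{ybounds} gives $\max_k|q(t_k)|\le n|q(t_0)|\le2n^3\|\widehat f_q\|_n$. This replaces \eqref{qmax}, which is the only step of Lemma \ref{apriori} that uses the degree. So \eqref{small} holds for every fixed $0<a''<\rho-\gamma$. It states that $q(t_k)=(1+o(1))/t_k$. Comparing the largest and the smallest eigenvalue in \eqref{small}, we get $\kappa_2(q(A))\ge n^{a''-o(1)}$.
\end{proof}

\begin{remark}
For the Tikhonov scheme, with or without the factor $1+\lambda$, $\kappa_2(q(A))$ is the condition number of the regularized Gram matrix. For $c=n^{1/(2s+1)}$ and $f$ as in Proposition \ref{stability}, the minimax rate forces it to be at least $n^{(2s-1)/(2s+1)-o(1)}$. The value of $\lambda$ in Corollary \ref{threshold}(iii) attains this exponent.
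\end{remark}

\section{Examples}

\noindent{\bf Example 1:} Let $f\equiv1$, $0<\gamma<1$ and $m=o(\log^2n)$. Then $R=\min(\gamma,1-\gamma)<2s\gamma$, so every $m$-step Krylov scheme has $L^2(I)$-error at least $n^{-1/4-o(1)}$. This applies to the empirical projection estimator $\widehat f_{c,n}$. Remark 2 of \cite{BDK} assigns it the rate $n^{-(2s-1)/(4s)}$ on the space $\widetilde H^s$ defined by $\sum_k(1+k^2)^s\ip f{\psi_k}^2<\infty$, a space that contains the constants. For $s>1$, that rate therefore fails for a fixed function. There is no conflict with Theorem 2 of \cite{BDK}, because the norm of $\widetilde H^s$ depends on $c$.

\medskip\noindent{\bf Example 2:} Let $s=2$, $c=n^{1/5}$ and $f=W_2$. Then $E_n(f)=n^{-R+o(1)}$ in probability, where
$$R=\begin{cases}\frac15+\frac52\pi^2\mu,&0\le\pi^2\mu\le\frac4{25},\\[1mm]
2\pi\sqrt\mu-\frac15,&\frac4{25}\le\pi^2\mu\le\frac14,\\[1mm]
\frac45,&\pi^2\mu\ge\frac14.\end{cases}$$
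The threshold is $\mu_2=1/(4\pi^2)$. These statements are asymptotic. At the sample sizes $n\le1000$ used in \cite{BDK}, $\mu_2\log^2n$ is at most about $1.2$, and lower-order terms cannot be neglected. In floating point arithmetic, conjugate gradients may also need more steps than in Theorem \ref{upper}, see \cite{CLS}.

\end{document}
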